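\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Cutoff for Brownian motion\\ conditioned to stay in a convex domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Brownian motion conditioned to stay forever in a bounded convex domain. For every such domain, in every dimension and from every starting point, the total variation distance to equilibrium falls from near one to near zero within a bounded number of relaxation times. This happens at a time that can be read off from the Dirichlet eigenfunction expansion. We deduce that the first term of this expansion approximates the heat kernel uniformly after a time of order $D^{1/2}\gamma^{-3/4}$, where $D$ is the diameter and $\gamma$ the fundamental gap. The constants are universal, and planar sectors show that this order is optimal. For the truncated Weyl chamber of type A we also find the exact range of times in which the large-deviation principle of K\"onig and Schmid holds. A central step is to show that, along log-concave solutions, the cube root of the relative entropy is convex in time.
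\end{abstract}

\section{Introduction}\label{sec-Intro}

\noindent This paper is about the time that a Brownian motion, conditioned to stay in a convex set of possibly very high dimension, needs to forget its starting point. Let $B$ be a standard Brownian motion in $\R^k$, let $K\subset\R^k$ be a bounded open convex set of diameter $D$, and let $\tau$ be the exit time from $K$. Write $\lambda_1<\lambda_2\le\dots$ for the Dirichlet eigenvalues of $-\frac12\Delta$ in $K$, and $f=f_1>0,f_2,\dots$ for orthonormal eigenfunctions. The {\it fundamental gap} is $\gamma=\lambda_2-\lambda_1$, and $1/\gamma$ is the {\it relaxation time}. The density of $\P_x(B(t)\in\d y,\tau>t)$ is $p_t(x,y)=\e^{-\lambda_1t}f(x)f(y)q_t(x,y)$, where
\begin{equation}\label{expansion}
q_t(x,y)=1+\sum_{l\ge2}\e^{-(\lambda_l-\lambda_1)t}\,\frac{f_l(x)f_l(y)}{f(x)f(y)} .
\end{equation}
For fixed $K$ one has $q_t\to1$ uniformly as $t\to\infty$ \cite{DS}. Hence the endpoint law $\nu_t^x=\P_x(B(t)\in\cdot\,|\,\tau>t)$ tends to the quasi-stationary distribution $\nu(\d y)=f(y)\,\d y/\int f$; see \cite{CV,Oc} for general results of this kind. The motion conditioned to stay in $K$ forever \cite{Pi} has generator $\frac12\Delta+\nabla\log f\cdot\nabla$. Its invariant law and its transition probabilities are
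$$
m(\d y)=f(y)^2\,\d y,\qquad Q_t(x,\d y)=q_t(x,y)\,m(\d y),
$$
so that also $d_x(t)=\|Q_t(x,\cdot)-m\|_{\rm TV}\in[0,1]$ tends to zero.

K\"onig and Schmid \cite{KS} let the dimension diverge in the truncated Weyl chamber $W\cap rI^k$, where $W=\{x_1<\dots<x_k\}$ and $I=(-\frac\pi2,\frac\pi2)$. Estimating \eqref{expansion} by means of Schur polynomials, they showed that $q_t\to1$ as $k\to\infty$ whenever $t\ge16r^2$, and they deduced a large-deviation principle for the endpoints. They stressed that the time need not diverge with the dimension. We ask what remains of this in a general convex domain, where no formulas are available.

Our first question is whether the expansion detects the true time of relaxation. Define $T(x)\in(0,\infty)$ by $q_{2T(x)}(x,x)=2$, that is, by
\begin{equation}\label{Tdef}
\sum_{l\ge2}\e^{-2(\lambda_l-\lambda_1)T(x)}\,\frac{f_l(x)^2}{f(x)^2}=1,
\qquad\mbox{and put}\quad T=\sup_{x\in K}T(x).
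\end{equation}
By the Cauchy--Schwarz inequality, equilibrium is reached soon after $T(x)$. It could be reached much earlier, since $q_{2t}(x,x)$ might be dominated by paths of tiny probability. Our main result is that convexity excludes this.

\begin{theorem}[Cutoff time and window]\label{thm-main}
There are universal constants $c,C>0$ such that, for every $k$, every bounded open convex $K\subset\R^k$ and every $x\in K$,
\begin{align}
d_x(T(x)-s)&\ge1-C\e^{-c(\gamma s)^3},&&0\le s\le T(x),\label{left}\\
d_x(T(x)+s)&\le\tfrac12\e^{-\gamma s},&&s\ge0.\label{right}
\end{align}
The power $3$ in \eqref{left} cannot be increased.
\end{theorem}

The bound \eqref{right} is elementary, and the content is \eqref{left}. It shows that the mixing times in total variation, in entropy and in $L^2$ all equal $T(x)+O(1/\gamma)$. Since \eqref{expansion} gives
\begin{equation}\label{uniform}
\sup_{x,y}|q_{2T+s}(x,y)-1|\le\e^{-\gamma s},\qquad
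\sup_{x}q_{2T-s}(x,x)\ge1+\e^{\gamma s}
\end{equation}
for $s\ge0$ and for $0\le s<2T$, respectively, the one-term approximation of the heat kernel becomes uniformly valid at twice the worst-case mixing time, up to $O(1/\gamma)$. Along a sequence of domains, the worst-case convergence is abrupt (there is {\it cutoff}) if and only if $\gamma T\to\infty$. This always holds for domains of diverging dimension whose symmetry groups act irreducibly, see Corollary~\ref{cor-cutoff}.

The closest earlier result is due to Salez \cite{Sa}; see also \cite{PS}. For diffusions of non-negative curvature, which ours is since $f$ is log-concave \cite{BL}, he bounds the width of the transition by a multiple of $1/\gamma+\sqrt{t_{\rm mix}/\gamma}$. This gives cutoff when $\gamma t_{\rm mix}\to\infty$, but does not locate the mixing time $t_{\rm mix}$. More is known under strictly positive curvature \cite{Sa,CF} and for particular models \cite{Me,BCL,CA}, while the $L^2$ theory is general \cite{CSC}. Non-negative curvature alone yields neither the window nor the location in Theorem~\ref{thm-main}. Indeed, the diffusion $\d X=\d B-{\rm sign}(X)\,\d t$ has gap $\frac12$. Started at a large $x$, it mixes at time $x$ with a window of order $\sqrt x$, whereas its $L^2$ mixing time is asymptotic to $2x$.

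Our second question is how large $T$ can be.

\begin{theorem}[Dimension-free one-term approximation]\label{thm-uniform}
There is a universal constant $C$ such that every bounded open convex $K\subset\R^k$ satisfies
$$
2T\le t_0:=C\,D^{1/2}\gamma^{-3/4}.
$$
Consequently, for $t\ge t_0$ and $x,y\in K$,
$$
\Big|\frac{p_t(x,y)}{\e^{-\lambda_1t}f(x)f(y)}-1\Big|\le\e^{-\gamma(t-t_0)},\qquad
\Big|\frac{\P_x(\tau>t)}{\e^{-\lambda_1t}f(x)\int f}-1\Big|\le\e^{-\gamma(t-t_0)}.
$$
There are planar convex domains with $\gamma D^2\to\infty$ and $T\asymp D^{1/2}\gamma^{-3/4}$.
\end{theorem}

For comparison, Wang's Harnack inequality \cite{Wa} combined with the spectral gap gives $\gamma T\le C(\gamma D^2)^{1/2}$, and Theorem~\ref{thm-uniform} replaces the exponent $\frac12$ by the optimal $\frac14$. In $W\cap rI^k$ one has $D=\pi r\sqrt k$ and $\gamma=(k+\frac12)/r^2$, so $t_0$ is of order $r^2/\sqrt k$. The observation of K\"onig and Schmid thus follows from the values of $D$ and $\gamma$ alone.

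In this example we can identify all the time scales. Let
$$
R(\mu)=\frac12\iint\log|u-v|^{-1}\mu(\d u)\mu(\d v)-{\rm const}
$$
be the rate function of \cite{KS} on the probability measures on $[-1,1]$. It is normalised to vanish at its unique minimiser, the arcsine law.

\begin{theorem}[Truncated Weyl chamber]\label{thm-Weyl}
Let $K=W\cap r_kI^k$ and $t_k=b_kr_k^2/k$ with $r_k,b_k>0$. Then $\log k\le kT/r_k^2\le\log k+8$, and the following holds as $k\to\infty$.
\begin{enumerate}
\item[(i)] Under $\nu^x_{t_k}(\d y)$, the measure $\frac1k\sum_i\delta_{\sin(y_i/r_k)}$ satisfies the large-deviation principle with speed $k^2$ and rate function $R$, uniformly in $x\in K$, if and only if $b_k\to\infty$.
\item[(ii)] $\sup_xd_x(t_k)$ tends to $1$ if $b_k-\log k\to-\infty$, and to $0$ if $b_k-\log k\to\infty$.
\item[(iii)] $\frac{\d\nu^x_{t_k}}{\d\nu}(y)\to1$ uniformly in $x,y\in K$ if and only if $b_k-2\log k\to\infty$.
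\end{enumerate}
\end{theorem}

Here the conditioned motion is the radial part of Brownian motion on the compact symplectic group, and the leading order in (ii) goes back to M\'eliot \cite{Me}. Note that our lower bounds in total variation concern the motion conditioned to stay forever. For the endpoint law $\nu_t^x$ we locate the threshold in the uniform norm, and we claim no lower bound in total variation.

Our proofs use that the heat kernel, and not only $f$, is log-concave. Hence so are all the measures $q_t(x,\cdot)^\theta m$ with $0\le\theta\le2$. A stability theorem of E.~Milman \cite{Mi} then lets us run Gross's argument for hypercontractivity \cite{Gr} without a logarithmic Sobolev inequality. The idea of applying a Poincar\'e inequality for the evolving law to its log-density is taken from \cite{Sa}. The exponents $3$ and $\frac14$ come from an inequality for the third time derivative of the entropy.

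Section~\ref{sec-lc} replaces the domain by a smooth potential and collects the tools from convexity. Section~\ref{sec-ent} contains the entropy inequality. We prove Theorems~\ref{thm-main} and~\ref{thm-uniform} in Section~\ref{sec-mix}, and Theorem~\ref{thm-Weyl} in Section~\ref{sec-Weyl}.

\section{Log-concave solutions}\label{sec-lc}

\noindent Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The {\it overlap} of two probability measures is $\omega(\rho,\mu)=1-\|\rho-\mu\|_{\rm TV}=\int\d\rho\wedge\d\mu$.

To avoid boundary terms, we kill the motion softly. Call $V\colon\R^k\to[0,\infty)$ a {\it regular potential} if it is smooth and uniformly convex and its derivatives of each order $\ge2$ are bounded. For such $V$, let $P_t$ be the semigroup generated by $\frac12\Delta-V$, with kernel $p_t$. We define $\lambda_l,f,\gamma,q_t,m,Q_t,d_x$ and $T(x)$ from it as before, and we put $U=-\log f$.

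\begin{lemma}[Approximation]\label{lem-approx}
For every bounded open convex $K$ there are regular potentials $V_n$ for which $\lambda_l$, $q_t(x,y)$ and $T(x)$ converge to the corresponding quantities of $K$, for all $l$, $t>0$ and $x,y\in K$. The measures $m$ and $Q_t(x,\cdot)$ converge in total variation. The $V_n$ are invariant under all orthogonal maps that preserve $K$.
\end{lemma}

\begin{proof}
Take $V_n=n\dist(\cdot,K)*\eta_n+|\cdot|^2/n$, where $\eta_n$ is a radial mollifier supported in the ball of radius $1/n$. Then $V_n\to0$ locally uniformly in $K$, and $V_n\ge n\dist(\cdot,K)$ by Jensen's inequality. Almost surely, a Brownian bridge between points of $K$ that hits $\partial K$ also leaves $\overline K$. By the Feynman--Kac formula, the kernels therefore converge, for $x,y\notin\partial K$, to the Dirichlet kernel extended by zero.

They are dominated by the kernel for the potential $\dist(\cdot,K)$, which is square integrable. Hence the $P_t$ converge in Hilbert--Schmidt norm, and the $p_t(x,\cdot)$ converge in $L^2$. It follows that the eigenvalues converge, that the ground states converge in $L^2$, and that $f(x)=\e^{\lambda_1t}\int p_t(x,\cdot)f$ converges for $x\in K$. This gives all the assertions; for $T(x)$ we use that $t\mapsto q_{2t}(x,x)$ is strictly decreasing.
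\end{proof}

Fix a regular potential. Let $\Gc$ be the set of integrable functions $g=\e^{-G}$ such that $G$ is smooth and convex, with bounded derivatives of each order $\ge2$.

\begin{lemma}[An invariant class]\label{lem-class}
The functions $f$ and $p_t(x,\cdot)$, $t>0$, belong to $\Gc$. If $g\in\Gc$, then $P_tg\in\Gc$, with bounds on the derivatives that are locally uniform in $t\ge0$.
\end{lemma}

\begin{proof}
Write $P_tg(y)=\E_0[\e^{-F(y,B)}]$ with $F(y,B)=G(y+B(t))+\int_0^tV(y+B(s))\,\d s$. Since $F$ is jointly convex, $P_tg$ is log-concave, and the Wiener measure tilted by $\e^{-F(y,\cdot)}$ satisfies the same Poincar\'e inequality as the Wiener measure \cite{BL}. For $|\alpha|\ge1$ the functionals $\partial_y^\alpha F$ are Lipschitz in the path, uniformly in $y$. So their centred moments under the tilted measure are bounded in $y$. For $|\alpha|\ge2$ the functionals themselves are bounded. A derivative of $\log P_tg$ of order $\ge2$ is a finite signed sum of joint cumulants of these functionals, and the only first-order cumulant in this sum has $|\alpha|\ge2$. Hence the derivative is bounded.

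The same argument for the Brownian bridge shows that $-\log p_t(x,y)-|x-y|^2/2t$ is jointly convex, with bounded derivatives of each order $\ge2$ in $(x,y)$. Letting $t\to\infty$, we see that $f$ is log-concave. Finally, $f(y)=\e^{\lambda_1}\int f(z)p_1(z,y)\,\d z$, and $f(z)p_1(z,y)\,\d z$ is a log-concave tilt of a Gaussian measure with unit covariance. So the cumulant argument applies to $f$ as well.
\end{proof}

Let $\Cc$ be the set of probability measures $\mu=fg\,\d y$ with $g\in\Gc$. It contains $m$ and all $Q_t(x,\cdot)$, $t>0$. With $\mu$ it contains
$$
\mu_t=\mu Q_t=f\,\e^{\lambda_1t}P_tg\,\d y .
$$
If $h=\d\mu/\d m$, then $h^\theta m=f^{2-\theta}g^\theta\,\d y$. Thus, after normalisation,
\begin{equation}\label{tilts}
h^\theta m\mbox{ is log-concave for }\theta\in[0,2],\mbox{ and belongs to }\Cc\mbox{ for }\theta\in[0,1].
\end{equation}
Along the evolution these measures have exponential tails, and their log-densities have derivatives of polynomial growth, locally uniformly in time. This justifies the differentiations and integrations by parts below.

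Milman \cite[Section~5]{Mi} proved that two log-concave probability measures on $\R^k$ with overlap at least $\eps>0$ have Cheeger constants, and hence Poincar\'e constants, that agree up to a factor depending only on $\eps$. We use this in the following form.

\begin{lemma}\label{lem-Milman}
For each $\eps\in(0,1)$ there is $\beta_\eps<\infty$, depending only on $\eps$, with the following property. Let $\rho$ be a log-concave probability measure with $\omega(\rho,m)\ge\eps$. Let $\chi$ be smooth and of polynomial growth, with $\rho(\chi\le\ell)\ge\eps$ for some $\ell\in\R$. Then
$$
\int\chi\,\d\rho\le\ell+\beta_\eps\Big(\frac1\gamma\int|\nabla\chi|^2\,\d\rho\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
The measure $m$ is log-concave and has Poincar\'e constant $1/(2\gamma)$. By Milman's theorem, ${\rm Var}_\rho\chi\le C_\eps\gamma^{-1}\int|\nabla\chi|^2\d\rho$. On the other hand, ${\rm Var}_\rho\chi\ge\eps(\int\chi\,\d\rho-\ell)_+^2$.
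\end{proof}

We also need a standard consequence of Wang's Harnack inequality \cite{Wa}. Since $U$ is convex, that inequality states that
\begin{equation}\label{Wang}
(Q_t\chi(x))^p\le Q_t(\chi^p)(y)\,\exp\Big(\frac{p|x-y|^2}{2(p-1)t}\Big)
\end{equation}
for $p>1$ and bounded $\chi\ge0$. By Lemma~\ref{lem-approx} it holds in $K$ as well.

\begin{lemma}\label{lem-Lip}
In a bounded open convex $K$, the function $\log q_t(z,\cdot)$ is Lipschitz with constant $6D/t$, for every $z\in K$. In particular, $|\log q_t|$ and $|\log(\d\nu_t^z/\d\nu)|$ are at most $6D^2/t$.
\end{lemma}

\begin{proof}
Integrating \eqref{Wang} with $p=2$ against $m(\d y)$ gives $q_{2t}(x,x)\le\e^{D^2/t}$. Hence $\chi=\e^{-2D^2/t}q_t(z,\cdot)$ is at most $1$. Put $\Lambda=-\log Q_t\chi=2D^2/t-\log q_{2t}(z,\cdot)\ge0$. Using $\chi^p\le\chi$ in \eqref{Wang} and optimising over $p$, we find that $\sqrt\Lambda$ is Lipschitz with constant $1/\sqrt{2t}$. Since $q_{2t}(z,\cdot)$ has $m$-mean one, $\Lambda\le2D^2/t$ at some point, so $\sqrt\Lambda\le3D/\sqrt{2t}$ everywhere. Thus $\Lambda$ is Lipschitz with constant $6D/(2t)$. The last assertion follows because $\d\nu_t^z/\d\nu$ is proportional to $q_t(z,\cdot)$ and both are probability densities.
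\end{proof}

\section{Convexity of the entropy}\label{sec-ent}

\noindent We keep a regular potential fixed and differentiate the relative entropy three times. For $\rho,\mu\in\Cc$ let
$$
\Hc(\rho|\mu)=\int\log\frac{\d\rho}{\d\mu}\,\d\rho,\qquad
\Ic(\rho|\mu)=\int\Big|\nabla\log\frac{\d\rho}{\d\mu}\Big|^2\d\rho .
$$
Write $\rho_t=\e^{-U-G}\d y$ and $\mu_t=\e^{-U-\widetilde G}\d y$, and put
$$
\phi=\widetilde G-G=\log\frac{\d\rho_t}{\d\mu_t},\qquad v=\nabla\phi,\qquad S=\nabla^2\phi .
$$
We denote integration against $\rho_t$ by $\langle\cdot\rangle$, and $|\cdot|$ is the Euclidean norm of a tensor. Consider the operators
$$
L^+=\tfrac12\Delta-\nabla U\cdot\nabla,\qquad L^-=\tfrac12\Delta-\nabla G\cdot\nabla,\qquad L=L^++L^-,
$$
which act on tensors componentwise. The generator of $Q_t$ is $L^+$, and $L$ satisfies $\langle F_1LF_2\rangle=-\langle\nabla F_1\cdot\nabla F_2\rangle$. In particular $\langle LF\rangle=0$, so there are two ways of differentiating in time:
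\begin{equation}\label{twoways}
\frac{\d}{\d t}\langle F\rangle=\langle(\partial_t+L^+)F\rangle=\langle(\partial_t-L^-)F\rangle .
\end{equation}
On a product $F_1F_2$, the operator $\partial_t\pm L^\pm$ obeys the Leibniz rule with the additional term $\pm\nabla F_1\cdot\nabla F_2$.

The first two derivatives are of a known type; compare \cite{Wi}.

\begin{lemma}\label{lem-first}
For $\rho,\mu\in\Cc$,
$$
\frac{\d}{\d t}\Hc(\rho_t|\mu_t)=-\frac12\Ic(\rho_t|\mu_t),\qquad
\frac{\d}{\d t}\Ic(\rho_t|\mu_t)=-\big\langle2v\cdot\nabla^2\widetilde G\,v+|S|^2\big\rangle\le0 .
$$
\end{lemma}

\begin{proof}
Each of $G$, $\widetilde G$ and $U$ solves
\begin{equation}\label{HJ}
\partial_tG=\tfrac12\Delta G-\tfrac12|\nabla G|^2+V-\lambda_1 .
\end{equation}
Subtracting the equations for $\widetilde G$ and $G$, and then taking the gradient, we obtain
\begin{equation}\label{veq}
(\partial_t-L^-)\phi=-\tfrac12|v|^2,\qquad(\partial_t-L^-)v=-\nabla^2\widetilde G\,v .
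\end{equation}
Now apply the second form of \eqref{twoways} to $\phi$ and to $|v|^2$, and recall that $\widetilde G$ is convex.
\end{proof}

The third derivative involves the convexity of $V$ directly. For the free heat flow, third-order inequalities for log-concave data were found by Toscani \cite{To}.

\begin{theorem}[Convexity in time]\label{thm-convex}
For every $\rho\in\Cc$, the functions $t\mapsto\Ic(\rho_t|m)^{1/2}$ and $t\mapsto\Hc(\rho_t|m)^{1/3}$ are convex on $[0,\infty)$.
\end{theorem}

\begin{proof}
Take $\mu=m$, so that $\widetilde G=U$, and write $\Hc,\Ic$ for the entropy and the Fisher information at time $t$. Abbreviate
$$
A=\nabla^2U,\qquad M=A+\nabla^2G\ge0,\qquad a=\langle v\cdot Av\rangle,\qquad b=\langle|S|^2\rangle .
$$
By Lemma~\ref{lem-first}, $\Ic'=-2a-b$.

We differentiate $a$ using the first form of \eqref{twoways}. Two derivatives of \eqref{HJ} for $U$ give $L^+A=A^2-\nabla^2V$, and \eqref{veq} gives $(\partial_t+L^+)v=Lv-Av$. Therefore
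$$
a'=\Big\langle v\cdot(A^2-\nabla^2V)v+2Av\cdot(Lv-Av)+2\sum_{i,j}v_j\nabla A_{ij}\cdot\nabla v_i+\tr(SAS)\Big\rangle .
$$
Integration by parts shows that $\langle Av\cdot Lv\rangle=-\langle\sum_{i,j}v_j\nabla A_{ij}\cdot\nabla v_i+\tr(SAS)\rangle$. The third derivatives of $U$ thus cancel, and
\begin{equation}\label{aprime}
a'=-\big\langle v\cdot\nabla^2V\,v+|Av|^2+\tr(SAS)\big\rangle .
\end{equation}

We differentiate $b$ using the second form of \eqref{twoways}. By \eqref{veq},
$$
(\partial_t-L^-)\nabla v_i=-\nabla^2G\,\nabla v_i-\nabla(Av)_i .
$$
After one integration by parts this yields
\begin{equation}\label{bprime}
b'=-\big\langle2\tr(S\,\nabla^2G\,S)-2Av\cdot Lv+|\nabla S|^2\big\rangle .
\end{equation}
Bochner's identity for $L$, applied to each $v_i$, reads $\langle|Lv|^2\rangle=\langle|\nabla S|^2+\tr(SMS)\rangle$. Combining it with \eqref{aprime} and \eqref{bprime}, we arrive at
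\begin{equation}\label{third}
\Ic''=\big\langle2v\cdot\nabla^2V\,v+\tr(SMS)+|Av|^2+|Av-Lv|^2\big\rangle .
\end{equation}
The first two terms are non-negative. Since $\langle v\cdot Av\rangle=a$ and $\langle v\cdot(Av-Lv)\rangle=a+b$, the Cauchy--Schwarz inequality gives
$$
\Ic\,\Ic''\ge a^2+(a+b)^2\ge\tfrac12(2a+b)^2=\tfrac12(\Ic')^2 .
$$
So $w=\Ic^{1/2}$ is convex where it is positive. Being non-negative and non-increasing, it is convex on $[0,\infty)$.

We have $\Hc(t)\to0$, since $\d\rho/\d m\in L^2(m)$. Where $w(t)>0$, it follows that
$$
\Hc(t)=\frac12\int_0^\infty w(t+u)^2\,\d u\ge\frac12\int_0^\infty\big(w(t)+uw'(t)\big)_+^2\,\d u=\frac{w(t)^3}{6|w'(t)|}.
$$
As $\Hc'=-w^2/2$ and $\Hc''=w|w'|$, this says that $\Hc\Hc''\ge\frac23(\Hc')^2$, which is the convexity of $\Hc^{1/3}$.
\end{proof}

\section{Mixing regimes}\label{sec-mix}

\noindent We continue with a regular potential, and by Brownian scaling we assume that $\gamma=1$. For $\mu\in\Cc$ write $h_t=\d\mu_t/\d m$ and $\phi=\log h_t$, and define
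$$
T(\mu)=\inf\big\{t\ge0\colon\|h_t-1\|_{L^2(m)}\le1\big\}.
$$
If $\rho$ denotes the normalisation of $h_t^\theta m$, with $0\le\theta\le2$, then
\begin{equation}\label{Renyi}
\partial_\theta\log\int h_t^\theta\,\d m=\int\phi\,\d\rho,\qquad
\partial_t\log\int h_t^\theta\,\d m=-\frac{\theta(\theta-1)}2\int|\nabla\phi|^2\,\d\rho .
\end{equation}
We bound $T(\mu)$ in three steps: for an overlap of order one, then in terms of the entropy, and finally for an arbitrarily small overlap.

\begin{proposition}[From overlap to $L^2$]\label{prop-overlap}
For each $\eps\in(0,1)$ there is $s_\eps<\infty$, depending only on $\eps$, such that $T(\mu)\le s_\eps$ for every $\mu\in\Cc$ with $\omega(\mu,m)\ge\eps$.
\end{proposition}

\begin{proof}
Put $\ell=\log(4/\eps)$ and $E_t=\{|\phi|\le\ell\}$. The overlap does not decrease in time, and $m(h_t>4/\eps)\le\eps/4$. Hence $\eps\le\int(1\wedge h_t)\,\d m\le\eps/2+m(E_t)$, so $m(E_t)\ge\eps/2$ for all $t$.

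Let $\eps'=\frac\eps2\e^{-3\ell-1}$, let $\beta=\beta_{\eps'}$ be the constant of Lemma~\ref{lem-Milman}, and let $\sigma=4\beta^2$. For $t\in[0,\sigma]$ put
$$
\theta=1+(t/\sigma)^2,\qquad\psi(t)=\log\int h_t^{\theta}\,\d m,\qquad\rho=\e^{-\psi(t)}h_t^\theta m .
$$
By \eqref{tilts}, $\rho$ is log-concave. As long as $\psi(t)\le\ell+1$, we have $\d\rho/\d m\ge\e^{-3\ell-1}$ on $E_t$. Then both $\omega(\rho,m)$ and $\rho(\phi\le\ell)$ are at least $\eps'$. With $J=\int|\nabla\phi|^2\d\rho$, Lemma~\ref{lem-Milman} and \eqref{Renyi} give
$$
\psi'\le\theta'(\ell+\beta\sqrt J)-\frac{\theta-1}2J
\le\theta'\ell+\frac{\beta^2(\theta')^2}{2(\theta-1)}=\theta'\ell+\frac1{2\sigma}.
$$
Since $\psi(0)=0$, it follows that $\psi\le\ell+\frac12$ on all of $[0,\sigma]$. At time $\sigma$ we have $\theta=2$, so $\|h_\sigma-1\|_{L^2(m)}^2\le\e^{\ell+1}$. By the spectral gap, $T(\mu)\le\sigma+(\ell+1)/2$.
\end{proof}

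\begin{proposition}[From entropy to $L^2$]\label{prop-entropy}
If $\rho\in\Cc$ and $\Hc(\rho|m)\ge1$, then
$$
\Ic(\rho|m)\ge c\,\Hc(\rho|m)^{2/3}\qquad\mbox{and}\qquad T(\rho)\le C\,\Hc(\rho|m)^{1/3}.
$$
\end{proposition}

\begin{proof}
Let $t_1$ be the time at which $\Hc(t)=\Hc(\rho_t|m)$ equals $1$. Pinsker's inequality gives $\omega(\rho_{t_1},m)\ge\frac14$. By Proposition~\ref{prop-overlap}, $T(\rho)\le t_1+s_{1/4}$, and so $\Hc(t_1+s_{1/4})\le\log2<1$ by Jensen's inequality. Thus $\Hc^{1/3}$ has average slope at most $-c$ on $[t_1,t_1+s_{1/4}]$. By Theorem~\ref{thm-convex}, its derivative $-\frac16\Ic\,\Hc^{-2/3}$ is at most $-c$ on $[0,t_1]$. At time zero this is the first assertion. Integration gives $t_1\le C\Hc(0)^{1/3}$, and hence the second.
\end{proof}

\begin{theorem}[Cubic tail]\label{thm-cubic}
Every $\mu\in\Cc$ satisfies $\omega(\mu,m)\le C\exp(-c\,T(\mu)^3)$.
\end{theorem}

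\begin{proof}
We follow the Chernoff information
$$
\Psi(t)=\max_{0\le\theta\le1}\Big(-\log\int h_t^\theta\,\d m\Big).
$$
From $1\wedge h\le h^\theta$, and from the Cauchy--Schwarz inequality applied to $\sqrt h=\sqrt{1\wedge h}\sqrt{1\vee h}$, we get
\begin{equation}\label{Chernoff}
\tfrac12\e^{-2\Psi(t)}\le\omega(\mu_t,m)\le\e^{-\Psi(t)} .
\end{equation}
For $0\le t\le T(\mu)$ write $s=T(\mu)-t=T(\mu_t)$. By \eqref{Chernoff} and Proposition~\ref{prop-overlap}, there is a universal $s_*\ge1$ such that $\Psi(t)>6$ whenever $s\ge s_*$. We may assume that $T(\mu)>s_*$. Fix a time $t$ with $s\ge s_*$.

The function being maximised is strictly concave in $\theta$ and vanishes at $0$ and $1$. So it has a unique maximiser $\theta\in(0,1)$, and $\Psi$ is differentiable at $t$. The measure $\rho=\e^{\Psi}h_t^\theta m$ belongs to $\Cc$ by \eqref{tilts}, and $\int\phi\,\d\rho=0$ by \eqref{Renyi}. With $J=\int|\nabla\phi|^2\d\rho$ we therefore have
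$$
\Hc(\rho|m)=\Hc(\rho|\mu_t)=\Psi,\qquad\Ic(\rho|m)=\theta^2J,\qquad\Ic(\rho|\mu_t)=(1-\theta)^2J .
$$
Hence \eqref{Renyi} gives
\begin{equation}\label{geomean}
-\Psi'(t)=\tfrac12\sqrt{\Ic(\rho|m)\,\Ic(\rho|\mu_t)} .
\end{equation}
By Proposition~\ref{prop-entropy}, $\Ic(\rho|m)\ge c\Psi^{2/3}$.

To bound $\Ic_*=\Ic(\rho|\mu_t)$ from below, we let both $\rho$ and $\mu_t$ evolve for the time
$$
u=1+\max\{s,T(\rho)\}\le C(s+\Psi^{1/3}),
$$
where we used Proposition~\ref{prop-entropy} again. Then $\rho_u$ and $\mu_{t+u}$ are both within $\frac14$ of $m$ in total variation. So $\chi=\log(\d\rho_u/\d\mu_{t+u})$ satisfies $\int(1\wedge\e^{-\chi})\,\d\rho_u\ge\frac12$, and hence $\rho_u(\chi\le\log4)\ge\frac14$. Lemma~\ref{lem-Milman} and the monotonicity in Lemma~\ref{lem-first} yield
$$
\Hc(\rho_u|\mu_{t+u})\le\log4+C\,\Ic(\rho_u|\mu_{t+u})^{1/2}\le3+C\Ic_* .
$$
Also by Lemma~\ref{lem-first}, the relative entropy has decreased by at most $u\Ic_*/2$ during this time. Thus $\Psi\le3+(C+u/2)\Ic_*$. As $\Psi>6$, we conclude that
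$$
\Ic_*\ge\frac{c\,\Psi}{s+\Psi^{1/3}} .
$$

Insert both bounds in \eqref{geomean}. For $y(s)=\Psi(T(\mu)-s)^{1/3}$ and a universal $c_0>0$, we obtain
$$
y'(s)\ge c_0\sqrt{\frac{y(s)}{s+y(s)}}\quad\mbox{on }[s_*,T(\mu)],\qquad y(s_*)\ge1 .
$$
Choose a universal $\kappa\in(0,1/s_*)$ with $\kappa<c_0\sqrt{\kappa/(1+\kappa)}$. Then $y(s_*)>\kappa s_*$, and $y'(s)>\kappa$ wherever $y(s)=\kappa s$. So $y(s)>\kappa s$ on the whole interval. In particular $\Psi(0)\ge\kappa^3T(\mu)^3$, and \eqref{Chernoff} finishes the proof.
\end{proof}

We now return to a domain $K$ with an arbitrary gap $\gamma$.

\begin{proof}[Proof of Theorems~\ref{thm-main} and~\ref{thm-uniform}]
Since $\|q_t(x,\cdot)-1\|_{L^2(m)}^2=q_{2t}(x,x)-1$, the bound \eqref{right} follows from \eqref{Tdef} and the Cauchy--Schwarz inequality. For a regular potential and $0\le s<T(x)$, the measure $\mu=Q_{T(x)-s}(x,\cdot)$ belongs to $\Cc$ and has $T(\mu)=s$. So \eqref{left} is Theorem~\ref{thm-cubic} after rescaling. It passes to $K$ by Lemma~\ref{lem-approx}, and it is trivial for $s=T(x)$.

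Lemma~\ref{lem-Lip} gives $1-d_x(t)\ge\e^{-6D^2/t}$. Compare this with \eqref{left} at $t=s=T(x)/2$. For $z=\gamma T(x)$ we find
\begin{equation}\label{zbound}
c\,z^3\le C+12\gamma D^2/z .
\end{equation}
Since $\gamma D^2\ge3\pi^2/2$ by \cite{AC}, this implies $z\le C(\gamma D^2)^{1/4}$, which is the asserted bound on $T$. The estimate for $p_t$ now follows from \eqref{uniform}, and the one for $\P_x(\tau>t)$ follows by integration over $y$.

For the optimality, let $K$ be the planar sector of radius $1$ and angle $\pi/n$, which is a truncated Weyl chamber of a dihedral group. Let $j_l$ be the $l$-th positive zero of the Bessel function $J_n$. As $n\to\infty$ with $l$ fixed, $j_l=n+(c_l+o(1))n^{1/3}$ with $0<c_1<c_2$, and $|J_n'(j_l)|\asymp n^{-2/3}$; see \cite[\S10.21]{DLMF}. The higher angular modes have eigenvalues above $2n^2$. So, for large $n$, the first two eigenfunctions are in polar coordinates a common multiple of
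$$
J_n(j_lr)\sin(n\vartheta)/|J_n'(j_l)|,\qquad l=1,2 .
$$
Hence $D=1$ and $\gamma=(j_2^2-j_1^2)/2\asymp n^{4/3}$. Keeping only the term $l=2$ in \eqref{Tdef} and letting $x$ tend to the vertex, we get
$$
\gamma T\ge n\log(j_2/j_1)-C\ge c\,n^{1/3}\asymp(\gamma D^2)^{1/4}.
$$
This proves the last assertion of Theorem~\ref{thm-uniform}. If \eqref{left} held with a power $\alpha>3$, then \eqref{zbound} would hold with $z^\alpha$ on the left. This would give $\gamma T\le C(\gamma D^2)^{1/(\alpha+1)}$, which the sectors violate.
\end{proof}

A sequence of domains is said to have {\it cutoff} if the times $t_{\rm mix}(\eps)=\inf\{t\colon\sup_xd_x(t)\le\eps\}$ satisfy $t_{\rm mix}(\eps)/t_{\rm mix}(\frac12)\to1$ for every $\eps\in(0,1)$. Diaconis \cite{Di} suggested that cutoff is caused by a high multiplicity of the second eigenvalue. For convex domains this is now a consequence of \eqref{Tdef}.

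\begin{corollary}[Criteria for cutoff]\label{cor-cutoff}
A sequence of bounded open convex domains has cutoff if and only if $\gamma T\to\infty$. This holds if the multiplicity of $\lambda_2$ diverges. In particular, it holds if the dimension diverges and each domain is invariant under an irreducible group of orthogonal maps, as regular simplices and $\ell^p$ balls are.
\end{corollary}

\begin{proof}
If $\gamma T\to\infty$, then Theorem~\ref{thm-main} gives cutoff. Conversely, testing against the bounded eigenfunction $f_2/f$ gives $\sup_xd_x(t)\ge\frac12\e^{-\gamma t}$, while $t_{\rm mix}(\frac12)\le T$. So there is no cutoff if $\gamma T$ is bounded along a subsequence. If $\lambda_2$ has multiplicity $N$, then integrating $q_{2T}(x,x)\le2$ against $m$ gives $2\gamma T\ge\log N$.

It remains to show that $N\ge k$ in the irreducible case, for which we use an argument from \cite{BK}. By Lemma~\ref{lem-approx}, it suffices to treat an invariant regular potential. Then $\nabla^2U$ is positive definite \cite{BL}. If $L^+\chi=-\gamma\chi$ with $0\ne\chi\in L^2(m)$, then Bochner's identity and the Poincar\'e inequality give
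$$
2\gamma\int|\nabla\chi|^2\d m>\int|\nabla^2\chi|^2\d m\ge2\gamma\int\Big|\nabla\chi-\int\nabla\chi\,\d m\Big|^2\d m .
$$
So $\chi\mapsto\int\nabla\chi\,\d m$ maps the eigenspace onto a non-zero invariant subspace of $\R^k$, which must be $\R^k$.
\end{proof}

\section{Weyl chambers of diverging dimension}\label{sec-Weyl}

\noindent In this section we prove Theorem~\ref{thm-Weyl}. By scaling we may take $r_k=1$, so that $K=W\cap I^k$ and $D=\pi\sqrt k$.

By \cite[Section~2]{KS}, the eigenvalues are $\frac12\sum_il_i^2$ with integers $1\le l_1<\dots<l_k$. In the variables $\vartheta_j=\frac\pi2-x_j$, the corresponding normalised eigenfunction divided by $f$ is, up to sign,
$$
\det[\sin(l_i\vartheta_j)]\big/\det[\sin(i\vartheta_j)] .
$$
By Weyl's formula, this is the character of the compact symplectic group of rank $k$ with highest weight $w=(l_k-k,\dots,l_1-1)$. The first non-trivial character is $2\sum_i\sin x_i$, and it belongs to $\gamma=k+\frac12$.

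\begin{lemma}\label{lem-WeylT}
We have $\log k\le kT\le\log k+8$, and $\sup_xq_t(x,x)\ge1+4k^2\e^{-\gamma t}$ for all $t>0$.
\end{lemma}

\begin{proof}
The second assertion follows by keeping only the first non-trivial character in \eqref{expansion}. It gives $T\ge\log(2k)/(k+\frac12)\ge(\log k)/k$.

For the upper bound, write $w=\sum_{j=1}^kn_jw_j$, where $w_j$ consists of $j$ ones followed by zeros. The representation with highest weight $w$ is contained in $\bigotimes_j(\Lambda^j\mathbb C^{2k})^{\otimes n_j}$. So its character is bounded in modulus by $\prod_j\binom{2k}j^{n_j}$. The excess eigenvalue $E(w)=\frac12\sum_i(l_i^2-i^2)$ is superadditive in $w$, and $E(w_j)=j(2k+2-j)/2\ge jk(1-\frac j{2k})$. Hence
$$
q_{2t}(x,x)\le\prod_{j=1}^k\sum_{n\ge0}z_j^{2n},\qquad z_j=\binom{2k}j\e^{-tE(w_j)} .
$$
Take $t=(\log k+8)/k$. Using $\binom{2k}j\le(2\e k/j)^j$ and $k^{j/k}\le\e j$ for $1\le j\le k$, we get
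$$
z_j\le\big(2\e^{-3}k^{j/(2k)}/j\big)^j\le(2\e^{-2})^j .
$$
The product is therefore less than $2$, and $T\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-Weyl}]
Part (ii) follows from Lemma~\ref{lem-WeylT} and Theorem~\ref{thm-main}. For (iii), recall that $\d\nu_t^x/\d\nu$ is proportional to $q_t(x,\cdot)$ and that both are probability densities. So one of them tends to $1$ uniformly if and only if the other does. Now apply \eqref{uniform} and Lemma~\ref{lem-WeylT}.

We turn to (i). Under $\nu$, the vector $(\sin y_i)_i$ has a density proportional to the Vandermonde determinant. Its empirical measure satisfies the principle with speed $k^2$ and rate function $R$; see \cite{ES} and \cite[Section~4]{KS}. By Lemma~\ref{lem-Lip},
$$
\big|\log(\d\nu^x_{t_k}/\d\nu)\big|\le6\pi^2k^2/b_k .
$$
If $b_k\to\infty$, this is $o(k^2)$, and the principle carries over to $\nu_{t_k}^x$, uniformly in $x$.

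Conversely, suppose that the principle holds uniformly in $x$ and that $b_k\le b<\infty$ along a subsequence, to which we restrict. Put $t=b/k$, and let
$$
y_i^*=\frac{\pi(i-\frac12)}k-\frac\pi2,\qquad K_\delta=\{y\in K\colon|y-y^*|\le\delta\sqrt k\}.
$$
The number $|y-y^*|/\sqrt k$ is the quadratic Wasserstein distance between the empirical measures of $y$ and $y^*$, and the sine maps the uniform law on $I$ to the arcsine law. Moreover, by the Markov property, $\nu_t^x$ is a mixture of the laws $\nu_{t_k}^z$, $z\in K$. So for each $\delta>0$, the large-deviation upper bound provides $c_\delta>0$ such that, for large $k$ and all $x$,
\begin{equation}\label{conc}
\nu(K\setminus K_\delta)\le\e^{-c_\delta k^2},\qquad\nu_t^x(K\setminus K_\delta)\le\e^{-c_\delta k^2}.
\end{equation}

We transfer this to $Q_t(x,\cdot)$. Log-concavity gives $f(\frac{y+z}2)^2\ge f(y)f(z)$, and integration over $y$ shows that $\d m/\d\nu\le2^k$. Hence $m(K_\eta)\to1$ for each $\eta>0$, so that $q_t(x,\cdot)\le2$ at some point of $K_\eta$. By Lemma~\ref{lem-Lip}, $q_t(x,\cdot)\le2\e^{12\pi\eta k^2/b}$ on all of $K_\eta$. Since $\nu_t^x(K_\eta)\ge\frac12$ by \eqref{conc}, we obtain $\int q_t(x,\cdot)\,\d\nu\le4\e^{12\pi\eta k^2/b}$. Therefore
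$$
Q_t(x,K\setminus K_\delta)\le2^k\,\nu_t^x(K\setminus K_\delta)\int q_t(x,\cdot)\,\d\nu
\le2^{k+2}\e^{(12\pi\eta/b-c_\delta)k^2}.
$$
For small $\eta$, this tends to zero uniformly in $x$.

The function $\chi(y)=\frac1k\sum_i\sin y_i$ satisfies $|\chi|\le1$ on $K$ and $|\chi|\le\delta$ on $K_\delta$. As $\delta$ is arbitrary, $\sup_x|Q_t\chi(x)|\to0$. But $Q_t\chi=\e^{-\gamma t}\chi$, so this supremum tends to $\e^{-b}>0$. This contradiction proves (i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} B.~Andrews and J.~Clutterbuck, Proof of the fundamental gap conjecture, {\it J. Amer. Math. Soc.} {\bf 24} (2011).

\bibitem{BK} F.~Barthe and B.~Klartag, Spectral gaps, symmetries and log-concave perturbations, {\it Bull. Hellenic Math. Soc.} {\bf 64} (2020).

\bibitem{BCL} J.~Boursier, D.~Chafa\"\i{} and C.~Labb\'e, Universal cutoff for Dyson Ornstein Uhlenbeck process, arXiv:2107.14452.

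\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\it J. Funct. Anal.} {\bf 22} (1976).

\bibitem{CF} D.~Chafa\"\i{} and M.~Fathi, On cutoff via rigidity for high dimensional curved diffusions, arXiv:2412.15969.

\bibitem{CV} N.~Champagnat and D.~Villemonais, Exponential convergence to quasi-stationary distribution and $Q$-process, {\it Probab. Theory Related Fields} {\bf 164} (2016).

\bibitem{CA} S.~Chan-Ashing, On the cutoff phenomenon for Dyson--Jacobi processes, arXiv:2601.20390.

\bibitem{CSC} G.-Y.~Chen and L.~Saloff-Coste, The cutoff phenomenon for ergodic Markov processes, {\it Electron. J. Probab.} {\bf 13} (2008).

\bibitem{DS} E.~B.~Davies and B.~Simon, Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians, {\it J. Funct. Anal.} {\bf 59} (1984).

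\bibitem{Di} P.~Diaconis, The cutoff phenomenon in finite Markov chains, {\it Proc. Nat. Acad. Sci. U.S.A.} {\bf 93} (1996).

\bibitem{ES} P.~Eichelsbacher and M.~Stolz, Large deviations for random matrix ensembles in mesoscopic physics, {\it Markov Process. Related Fields} {\bf 14} (2008).

\bibitem{Gr} L.~Gross, Logarithmic Sobolev inequalities, {\it Amer. J. Math.} {\bf 97} (1975).

\bibitem{KS} W.~K\"onig and P.~Schmid, Brownian motion in a truncated Weyl chamber, arXiv preprint (August 2010).

\bibitem{Me} P.-L.~M\'eliot, The cut-off phenomenon for Brownian motions on compact symmetric spaces, {\it Potential Anal.} {\bf 40} (2014).

\bibitem{Mi} E.~Milman, On the role of convexity in isoperimetry, spectral gap and concentration, {\it Invent. Math.} {\bf 177} (2009).

\bibitem{Oc} W.~O\c{c}afrain, Convergence to quasi-stationarity through Poincar\'e inequalities and Bakry--\'Emery criteria, arXiv:2001.07794.

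\bibitem{DLMF} F.~W.~J.~Olver et al.\ (eds.), {\it NIST Handbook of Mathematical Functions}, Cambridge University Press (2010).

\bibitem{PS} F.~Pedrotti and J.~Salez, A transport approach to the cutoff phenomenon, preprint (2025).

\bibitem{Pi} R.~G.~Pinsky, On the convergence of diffusion processes conditioned to remain in a bounded region for large time to limiting positive recurrent diffusion processes, {\it Ann. Probab.} {\bf 13} (1985).

\bibitem{Sa} J.~Salez, Cutoff for non-negatively curved diffusion processes, preprint (2025).

\bibitem{To} G.~Toscani, A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI, {\it Physica A} {\bf 432} (2015).

\bibitem{Wa} F.-Y.~Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, {\it Probab. Theory Related Fields} {\bf 109} (1997).

\bibitem{Wi} A.~Wibisono, Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality, preprint (2025).

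\end{thebibliography}

\end{document}
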